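# Stable Seating Arrangements for Random Dinner Parties

Claude

*Autonomous unpublished manuscript*

**Abstract.** A group of $n$ agents with numerical preferences for each other sit on the vertices of a graph, each receiving the sum of their values for their neighbors. An arrangement is stable if no two agents both gain by trading seats. Stable arrangements need not exist, and Berriaud, Constantinescu and Wattenhofer asked whether this is the exception or the norm. We answer the question for random preferences. If the values are independent and identically distributed, then for *every* distribution a stable arrangement exists with high probability on paths, cycles, two-row grids and all regular graphs of fixed degree at least two. For binary values, this holds on every connected graph of bounded degree and for every approval probability. For Gaussian values with correlation $\rho$ between the two directions of each pair, we find a sharp threshold at $\rho=-1/2$ on paths, two-row grids and all connected vertex-transitive graphs of fixed degree. Above it, a stable arrangement exists with high probability. Below it, the minimum number of blocking pairs is $n^{2|\rho|+o(1)}$. Finally, for uniformly random rankings, a cycle or prism typically has one arrangement that is stable for all utilities consistent with the rankings, while a regular graph of fixed degree at least four typically has none. The existence proofs are non-constructive. They rest on a decoupling argument that makes the fractional Kahn–Kalai theorem applicable to stability, which is not a monotone property.

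## 1 Introduction

You have sent out a few hundred invitations, and a theorist among your guests has bad news. For some guest lists, two people will want to trade seats however you place the name cards, and recognizing such lists is NP-hard. Should you worry? Your guests, after all, were not chosen by an adversary.

Formally, $n$ guests are assigned to the $n$ vertices of a seating graph. Each guest has a value for every other guest and receives the sum of the values of their neighbors. Two guests form a *blocking pair* if both strictly gain by swapping. An arrangement without blocking pairs is *stable*.

Berriaud, Constantinescu and Wattenhofer [2] construct unstable instances on paths and cycles, and ask how common such instances are. As a first step, they bound from below the *expected number* of stable arrangements on a cycle for random binary preferences, when the approval probability is within $O(n^{-1/2})$ of $0$ or $1$. A large expectation, however, does not show that a typical instance has a stable arrangement. They also propose studying two-row tables and non-additive utilities.

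**Our Contribution.** We determine whether stable arrangements exist with high probability (w.h.p.) in the settings of Table 1. A *ladder* is the $2\times\frac n2$ grid, and a *prism* is a ladder closed into a ring.

| Preferences | Seating graph | Stable arrangement w.h.p.? |
|---|---|---|
| i.i.d., any distribution | path, ladder, $d$-regular with $d\ge2$ | Yes (Theorem 7) |
| i.i.d. binary, any approval probability | connected | Yes (Theorem 7) |
| Gaussian, correlation $\rho$ | path, ladder, connected vertex-transitive | Threshold $\rho=-\frac12$ (Theorem 9) |
| Gaussian, correlation $\rho$ | identical connected vertex-transitive tables of fixed size $s\ge2$ | Threshold $\rho=-\frac12+\frac1{2(s-1)}$ (Theorem 9) |
| Random rankings, all consistent utilities at once | cycle, prism | Yes (Theorem 10) |
| Random rankings, all consistent utilities at once | $d$-regular with $d\ge4$ | No (Theorem 10) |

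*Table 1. Summary of results. All degrees are bounded by a constant, and $\rho\in(-1,1)$ is fixed.*

On these tables, instability is therefore the exception under independence, regardless of the number or signs of the values. In the Gaussian model it becomes the norm once feelings are sufficiently unrequited. The change is abrupt: across the threshold, the minimum number of blocking pairs jumps from zero to more than $n$.

One principle underlies all these results. Roughly, stability is attainable when the guests can be seated so well that each envies fewer than $\sqrt n$ others. The difficult direction is sufficiency, because such a seating may still have almost linearly many blocking pairs. Embedding theorems for random graphs do not remove them directly, since the high values that make good neighbors also create envy. We show that these two roles of a value can be assigned to independent sources of randomness, losing only constant factors in the relevant probabilities (Lemma 2).

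**Appendix.** The seats at the ends of paths and ladders require additional arguments, which we give in the appendix.

## 2 Related Work

The model on general graphs is due to Bodlaender et al. [4]. Deciding whether a stable arrangement exists is NP-hard on paths and cycles [7] and on ladders [14]. Existence is guaranteed for symmetric preferences [4]. On paths and cycles it is also guaranteed for two classes of agents [2], and for binary preferences if only neighbors may swap [1]. Disjoint cliques give hedonic games with fixed-size coalitions [3], so Theorem 7 covers these games for equal coalitions of any fixed size at least three.

Apart from [2, Appendix F], the closest work is that of Pittel [20] on exchange-stable roommates, that is, tables with two seats. He shows that the expected number of solutions tends to $e^{1/2}$ and that partners in a solution have average rank about $\sqrt n$. His model is exactly the critical point $s=2$, $\rho=0$ of Theorem 9. Other work on random preferences concerns different deviations. Chin and Michelen [8] treat classical stable roommates, Bullinger and Kraiczy [6] treat single-agent deviations in hedonic games, and Peng [18] treats conversations at a table whose seating is fixed. We know of no earlier high-probability results for the seating problems in Table 1, apart from easy cases such as dense binary preferences, where the graph of mutual approvals contains the seating graph.

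Our main external tool is the theorem of Frankston, Kahn, Narayanan and Park [9]. The decoupling replaces one coordinate at a time, a device due to McDiarmid [17]. Bounding probabilities under the distribution given by the Local Lemma goes back to [11], and this was used to build spread distributions in [13]. The passage from spread embeddings to spread edge sets follows [19]. Conflicts are avoided by other methods in the theory of conflict-free hypergraph matchings [10].

## 3 Preliminaries

The seating graph $G=(V,E)$ has $n$ vertices and maximum degree at most a constant $\Delta$. The agents are $1,\dots,n$. An *arrangement* is a bijection $\sigma$ from seats to agents. A *profile* $\mathcal P$ specifies a real value $p_a(b)$ for all agents $a\ne b$. Asymptotics refer to $n\to\infty$, and $\log$ is the natural logarithm.

For distinct seats $u,v$, let $D(u,v)=N(u)\setminus(N(v)\cup\{v\})$. By swapping with the occupant of $v$, the occupant of $u$ loses the neighbors in $D(u,v)$ and gains those in $D(v,u)$. The sets $\{u\}\cup D(v,u)$ and $\{v\}\cup D(u,v)$ are disjoint. We call $u,v$ *far* if their distance is at least three, in which case $D(u,v)=N(u)$. Each seat is far from all but $O(1)$ others.

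An agent *envies* another if the list $\mathbf y$ of values gained by swapping *beats* the list $\mathbf x$ of values lost. We use two rules.

- Under the *additive rule*, our default, $\mathbf y$ beats $\mathbf x$ if it has a larger sum.
- Under the *ordinal rule*, used only on regular graphs, $\mathbf y$ beats $\mathbf x$ if for some $j$ its $j$-th largest entry exceeds that of $\mathbf x$. Equivalently, for some $t$, it has more entries above $t$.

Both relations are preserved by raising entries of $\mathbf y$ or lowering entries of $\mathbf x$. A blocking pair consists of two agents who envy each other.

In a *random profile*, the vectors $(p_a(b),p_b(a))$ for $a<b$ are independent with a common law $\nu$, which is invariant under exchanging the two coordinates. This law may depend on $n$. We write $\mu$ for its marginal, $X,X_1,X_2,\dots$ for independent samples from $\mu$, and $S_k=X_1+\dots+X_k$.

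A *pattern* $\tau$ is an injection from a set of seats to the agents, and $|\tau|$ is the number of these seats. A uniformly random arrangement extends $\tau$ with probability
$$\Pr(\tau)=(n-|\tau|)!/n!\le(e/n)^{|\tau|}.$$

We use the following published results.

**Fact A** ([9], Theorem 1.1 and Observation 7.4). There is an absolute constant $C_0$ with the following property. Let $R$ be a random subset of a finite set $Z$, with $|R|\le\ell$ for some $\ell\ge2$, such that $\Pr(F\subseteq R)\le\theta^{|F|}$ for all $F\subseteq Z$. Select each element of $Z$ independently with probability at least $C_0\theta\log\ell$. Then, with probability at least $1/2$, the selected set contains a member of the support of $R$.

**Fact B** (Lu and Székely [15]). Let $\sigma$ be a uniformly random arrangement, and let $A(\mathcal S)$ be the event that it extends no pattern in a family $\mathcal S$. If $\tau$ shares no seat and no agent with any member of $\mathcal S$, then $\Pr(\tau\wedge A(\mathcal S))\le\Pr(\tau)\Pr(A(\mathcal S))$.

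**Fact C** (Mader [16]). A connected vertex-transitive graph of degree $d$ is $d$-edge-connected.

## 4 General Conditions for Stability and Instability

The results of this section hold for every law $\nu$ and for both rules.

A *plan* specifies a number $x_{uw}$ for every ordered pair of adjacent seats. We think of it as the value *promised* to the occupant of $u$ for the occupant of $w$. A plan may also mark some edges as *special*. We require at most $K$ distinct promised values and at most $K$ special edges, for a constant $K$. An arrangement $\sigma$ *honors* the plan if $p_{\sigma(u)}(\sigma(w))\ge x_{uw}$ for all adjacent $u,w$.

For an edge $uw$, let
$$q_{uw}=\nu\big([x_{uw},\infty)\times[x_{wu},\infty)\big).$$
The *cost* of this edge is $-\log_n q_{uw}$. The cost $c(H)$ of a subgraph is the sum of its edge costs. For distinct seats $u,v$, let $r_{uv}$ be the probability that a list of $|D(v,u)|$ independent samples from $\mu$ beats $(x_{uw})_{w\in D(u,v)}$.

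For a fixed $\varepsilon>0$, consider the following supply and envy conditions.

- **(S)** Every connected subgraph $H$ with $h\ge2$ vertices satisfies $c(H)\le(1-\varepsilon)(h-1)$ if it has no special edge, and $c(H)\le(1-\varepsilon)h$ otherwise.
- **(E1)** For every seat $u$, we have $\sum_{v\ne u}r_{uv}r_{vu}\le n^{-\varepsilon}$.
- **(E2)** The sum of $r_{uv}$ over all ordered pairs with $r_{vu}>0$ is at most $n^{2-\varepsilon}$.

**Theorem 1.** *Suppose that a plan satisfies (S).*

*(a) If it also satisfies (E1) and (E2), then w.h.p. a stable arrangement exists.*

*(b) In any case, w.h.p. some arrangement has at most $\log n\cdot\sum_{u\ne v}r_{uv}r_{vu}$ blocking pairs.*

We prove both parts together. Let $B=0$ in part (a), and let $B$ be the stated bound in part (b).

Call a pair of seats a *threat* for $\sigma$ if its occupants would be a blocking pair, were their values for their current neighbors replaced by the promises. Call $\sigma$ *safe* if it has at most $B$ threats. Safety depends only on values between agents who are *not* adjacent in $\sigma$, and it is preserved by lowering those values. If $\sigma$ honors the plan, every blocking pair is a threat. It therefore suffices to find a safe arrangement that honors the plan.

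### 4.1 Separating Neighbors from Envy

We introduce an auxiliary experiment with two independent parts.

The first part is a profile $\mathcal P^*=(p_a^*(b))$, the entrywise maximum of two independent random profiles.

The second part is a random set of tokens. If agents $a<b$ sit on adjacent seats $u,w$ respectively, give the pair $\{a,b\}$ the *label* consisting of $x_{uw}$, $x_{wu}$ and a bit recording whether $uw$ is special. There are $L\le2K^2$ possible labels. A label $\lambda$ determines $q_\lambda=q_{uw}$, and (S) implies $q_\lambda\ge n^{-2}$. For every pair of agents and every label $\lambda$, create
$$m_\lambda=\left\lfloor\frac{q_\lambda n^3}{2L}\right\rfloor\ge\frac{q_\lambda n^3}{4L}$$
tokens. Select each token independently with probability $n^{-3}$. An arrangement is *covered* if every pair of adjacent agents has a selected token of its label.

**Lemma 2.** *The probability that some arrangement honors the plan and is safe in $\mathcal P$ is at least the probability that some arrangement is covered and safe in $\mathcal P^*$.*

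*Proof.* Consider mixed experiments in which each pair of agents is either *real* or *auxiliary*. A real pair carries a sample from $\nu$. An auxiliary pair carries the maximum of two samples, together with its tokens. An arrangement *succeeds* if it is safe for these values, its adjacent real pairs meet their promises, and its adjacent auxiliary pairs have a selected token of their label. We show that changing one pair $f$ from auxiliary to real cannot decrease the probability that some arrangement succeeds.

Condition on all data of the other pairs. An arrangement in which $f$ is adjacent either fails regardless of $f$, or succeeds exactly when $f$ meets the requirement of one label. Let $W$ be the set of labels arising in this way. An arrangement in which $f$ is not adjacent succeeds exactly when the value vector of $f$ lies in some downward closed subset of $\mathbb R^2$. Let $\Gamma$ be the union of these subsets. Neither $W$ nor $\Gamma$ depends on whether $f$ is real.

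Let $\beta$ be the largest of $\nu(\Gamma)$ and the numbers $q_\lambda$ for $\lambda\in W$. If $f$ is real, some arrangement succeeds with probability at least $\beta$.

Suppose that $f$ is auxiliary. A token with a label in $W$ is selected with probability at most $\sum_{\lambda\in W}m_\lambda n^{-3}\le\beta/2$. Independently, the maximum of the two samples lies in $\Gamma$ with probability at most $\beta^2$, because both samples must then lie in $\Gamma$. The success probability is thus at most
$$1-\Big(1-\frac\beta2\Big)(1-\beta^2)=\beta-\frac\beta2(1-\beta)^2\le\beta .$$
Changing the pairs one at a time proves the lemma. ∎

### 4.2 Spreading the Safe Arrangements

We next show that the safe arrangements are not concentrated on any pattern.

**Lemma 3.** *W.h.p., $\mathcal P^*$ admits safe arrangements, and a uniformly random safe arrangement extends each pattern $\tau$ with probability at most $(2e/n)^{|\tau|}$.*

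*Proof.* Fix distinct seats $u,v$ and let $k=|D(v,u)|$. Call a tuple $(a,b_1,\dots,b_k)$ of distinct agents *envious for $(u,v)$* if $(p_a^*(b_i))_{i\le k}$ beats $(x_{uw})_{w\in D(u,v)}$. A union bound over which sample attains each maximum shows that this has probability at most $2^\Delta r_{uv}$. A threat consists of two disjoint envious tuples.

In part (b), the expected number of threats of a uniformly random arrangement is therefore at most $4^\Delta\sum_{u\ne v}r_{uv}r_{vu}$. By Markov's inequality, its conditional expectation given $\mathcal P^*$ is w.h.p. at most $B/2$. At least half of all arrangements are then safe, which gives the claim. From now on, consider part (a).

*Step 1: counting envious tuples.* Let $\varphi_{uv}$ be the fraction of tuples that are envious for $(u,v)$. Let $\varphi_{uv}(a,i)$ be this fraction among tuples with agent $a$ in position $i$. We claim that, w.h.p., for all $u,v,a,i$,
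$$\varphi_{uv}\le r_{uv}\log n,\qquad \varphi_{uv}(a,i)=O\Big(r_{uv}+\frac{\log n}n\Big).\tag{1}$$

These quantities depend on $(u,v)$ only through $k$ and the list of lost promises, for which there are $O(1)$ possibilities. The first bound thus follows from Markov's inequality. The second is immediate for $k=0$, where $\varphi_{uv}(a,i)=r_{uv}$.

For $k\ge1$ we use Hoeffding's averaging argument [12]. Order the agents other than $a$, cut the order into $M=\lfloor(n-1)/k\rfloor$ blocks of length $k$, and insert $a$ in position $i$ of each block. The resulting tuples share no pair of agents. Hence the number $Y$ of envious ones is binomial with mean at most $2^\Delta Mr_{uv}$. The average of $Y$ over all orders is $M\varphi_{uv}(a,i)$, so convexity gives
$$\mathbb E\,e^{M\varphi_{uv}(a,i)}\le\mathbb E\,e^Y\le\exp(2^{\Delta+1}Mr_{uv}).$$
Consequently, $M\varphi_{uv}(a,i)\le2^{\Delta+1}Mr_{uv}+2\log n$ with probability at least $1-n^{-2}$. A union bound over $O(n)$ cases proves (1).

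*Step 2: bounding the bad patterns.* Fix a profile satisfying (1), and let $\sigma$ be a uniformly random arrangement. Call a pattern on $\{u,v\}\cup D(u,v)\cup D(v,u)$ *bad* if it makes $\{u,v\}$ a threat. It has at most $2\Delta+2$ seats, so $\Pr(\tau)\le2n^{-|\tau|}$.

The bad patterns for $\{u,v\}$ have total probability at most $2\varphi_{uv}\varphi_{vu}$. They use a seat $w$ only if $u$ or $v$ lies in $N(w)\cup\{w\}$. By (1) and (E1), the bad patterns using a given seat have total probability $O(n^{-\varepsilon}\log^2n)$.

By (1), only pairs with $r_{uv}r_{vu}>0$ have bad patterns. Summing over such ordered pairs, the bad patterns using a given agent $a$ have total probability at most
$$\frac2n\sum_{(u,v)}\sum_i\varphi_{uv}(a,i)\varphi_{vu}
=O\Big(\frac{\log n}n\Big)\sum_{(u,v)}\Big(r_{uv}+\frac{\log n}n\Big)r_{vu}.$$
By (E1) and (E2), this is also $O(n^{-\varepsilon}\log^2n)$. Let $\eta=o(1)$ bound both the seat totals and the agent totals.

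*Step 3: avoiding the bad patterns.* We show by induction on $|\mathcal S|$ that every family $\mathcal S$ of bad patterns has $\Pr(A(\mathcal S))>0$ and satisfies
$$\Pr(\tau\wedge A(\mathcal S))\le2^{|\tau|}\Pr(\tau)\Pr(A(\mathcal S))\quad\text{for every pattern }\tau.\tag{2}$$
This is clear for $\mathcal S=\varnothing$. Suppose that $\mathcal S'\subsetneq\mathcal S''\subseteq\mathcal S$ and that $\mathcal S''\setminus\mathcal S'$ has total probability at most $2\eta$. The induction hypothesis for $\mathcal S'$ gives
$$\Pr(A(\mathcal S''))\ge(1-2^{2\Delta+3}\eta)\Pr(A(\mathcal S'))\ge\tfrac12\Pr(A(\mathcal S')).\tag{3}$$
Taking $\mathcal S''=\mathcal S$ and removing one pattern to form $\mathcal S'$ shows that $\Pr(A(\mathcal S))>0$.

Now let $\mathcal S_0$ consist of the members of $\mathcal S$ sharing no seat or agent with $\tau$. For each seat of $\tau$ in turn, add back the patterns that use this seat or its agent. By (3), $\Pr(A(\mathcal S))\ge2^{-|\tau|}\Pr(A(\mathcal S_0))$. By Fact B,
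$$\Pr(\tau\wedge A(\mathcal S))\le\Pr(\tau\wedge A(\mathcal S_0))\le\Pr(\tau)\Pr(A(\mathcal S_0)).$$
This proves (2). Applying it to the family of all bad patterns proves the lemma. ∎

**Lemma 4.** *If $\mathcal P^*$ satisfies the conclusion of Lemma 3, then w.h.p. some safe arrangement is covered.*

*Proof.* Choose a safe arrangement $\sigma$ uniformly at random. For each adjacent pair of agents, independently choose a uniformly random token of its label. Let $R$ be the set of these $|E|$ tokens.

Consider a set $F$ of tokens with $\Pr(F\subseteq R)>0$. Its tokens belong to distinct pairs and so form a labeled graph $J$ on the agents involved. If $F\subseteq R$, then $\sigma^{-1}$ embeds $J$ into $G$, preserving labels.

Consider a component of $J$ with $h$ vertices and $m$ edges. It has at most $n\Delta^h$ such embeddings, and at most $2K\Delta^h$ if it has a special label. Put $h'=h$ in the latter case and $h'=h-1$ otherwise. Its image is a connected subgraph of $G$, so by (S) its labels satisfy $\prod q_\lambda\ge n^{-(1-\varepsilon)h'}$.

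By Lemma 3, $\Pr(F\subseteq R)$ is at most the product over all components of
$$2K\Delta^hn^{h-h'}\cdot\Big(\frac{2e}n\Big)^h\cdot\Big(\frac{4L}{n^3}\Big)^mn^{(1-\varepsilon)h'}\le\big(Cn^{-3-\varepsilon/\Delta}\big)^m.$$
Here $C$ is a constant, and we used $h\le2m$ and $h'\ge h/2\ge m/\Delta$.

Fact A therefore applies with $\theta=Cn^{-3-\varepsilon/\Delta}$ and $\ell=\Delta n$. Selection with probability $n^{-3}$ dominates the union of $\lceil\log n\rceil$ independent selections with probability $C_0\theta\log\ell$. Each of these covers a safe arrangement with probability at least $1/2$. ∎

The tokens are independent of $\mathcal P^*$, so Lemmas 2, 3 and 4 together prove Theorem 1.

### 4.3 The Square-Root Barrier

The next lemma shows that envy probabilities slightly below $n^{-1/2}$ suffice for the envy conditions.

**Lemma 5.** *Let $y$ be the smallest promise of a plan. Suppose that, for some fixed $\alpha>0$:*

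1. *$\Pr(X>y)\le n^{-\alpha}$;*
2. *for each $u$, all but $O(1)$ seats $v$ satisfy $r_{uv}r_{vu}=O(n^{-1-\alpha})$;*
3. *all but $O(n)$ ordered pairs satisfy $r_{vu}=0$ or $r_{uv}=O(n^{-1/2})$.*

*Then (E1) and (E2) hold for every sufficiently small fixed $\varepsilon>0$.*

*Proof.* Name any two seats $u,v$ so that $|D(v,u)|\,y\le|D(u,v)|\,y$. Under either rule, beating the lost promises of $u$ then requires a sample above $y$. Hence $r_{uv}r_{vu}\le\Delta n^{-\alpha}$ for every pair. The sums in (E1) are thus $O(n^{-\alpha})$, and the sum in (E2) is $O(n^{3/2})$. ∎

Conversely, envy probabilities slightly above $n^{-1/2}$ rule out stability. Let $U\subseteq\mathbb R^d$ be a Borel set invariant under permuting coordinates. Call an agent *$U$-deprived* if their seat has degree $d$ and every list in $U$ beats the list of values of their current neighbors.

**Lemma 6.** *Fix $\eta>0$, and suppose that $r=\Pr((X_1,\dots,X_d)\in U)\ge n^{-1/2}\log n$. Then, w.h.p., every arrangement with at least $\eta n$ $U$-deprived agents has $\Omega(n^2r^2)$ blocking pairs.*

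*Proof.* Among any $\eta n$ seats, there are $m=\lceil\eta n/(\Delta^2+1)\rceil$ that are pairwise far. Fix an arrangement $\sigma$ and a set $I$ of $m$ pairwise far seats of degree $d$. For distinct $u,v\in I$, let $E_{uv}$ be the event that $(p_{\sigma(u)}(\sigma(w)))_{w\in N(v)}\in U$.

The neighborhoods of the seats in $I$ are disjoint from each other and from $I$. These events therefore involve disjoint sets of unordered pairs of agents and are independent. The number of pairs for which both $E_{uv}$ and $E_{vu}$ occur is binomial with mean $\binom m2r^2$. By Chernoff's bound, it is below half its mean with probability $\exp(-\Omega(n\log^2n))$. This survives a union bound over the at most $n!\,2^n$ choices of $\sigma$ and $I$.

If all occupants of $I$ are $U$-deprived, each pair counted is a blocking pair. ∎

## 5 Stability of Random Preferences

### 5.1 Independent Preferences

**Theorem 7.** *Let all values be drawn independently from $\mu$. A stable arrangement exists w.h.p. in each of the following cases.*

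*(a) The distribution $\mu$ is arbitrary and may depend on $n$, and $G$ is a path, a ladder, or a $d$-regular graph for a fixed $d\ge2$.*

*(b) The graph $G$ is connected and has bounded degree. Either $\mu$ is supported on $\{0,1\}$ and may depend on $n$, or $\mu$ is fixed and its support has a non-zero maximum.*

Depending on $\mu$, the cheapest way to satisfy an agent may be one excellent neighbor or several good ones. We handle all distributions at once by optimizing over quantiles. For $c>0$, let
$$Q(c)=\sup\{y:\Pr(X\ge y)\ge n^{-c}\}.$$
This function is finite and non-decreasing, and $\Pr(X>Q(c))\le n^{-c}\le\Pr(X\ge Q(c))$. By independence, a seat that is promised $Q(c)$ on an edge contributes at most $c$ to the cost of that edge.

Put $\delta=1/(100\Delta)$. For a positive multiple $\gamma$ of $0.01$, a *$(k,\gamma)$-split* is a list $c_1\ge\dots\ge c_k$ of positive multiples of $\delta$ with sum $\gamma+k\delta$. For $k\le\Delta$, this sum is at most $\gamma+0.01$. Let $T_k(\gamma)$ be the maximum of $\sum_iQ(c_i)$ over these splits, and call a maximizing split *optimal*.

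**Lemma 8.** *For fixed $k$ and $\gamma$, we have $\Pr(S_k>T_k(\gamma))=O(n^{-\gamma})$, uniformly in $\mu$.*

*Proof.* Let $C_i$ be the least positive multiple of $\delta$ with $X_i\le Q(C_i)$, or $\infty$ if there is none. If $\sum_iC_i\le\gamma+k\delta$, then $S_k\le T_k(\gamma)$ by monotonicity. Otherwise, there are positive multiples $c_i\le C_i$ of $\delta$ with sum $\gamma+k\delta$. There are $O(1)$ such lists. For each of them,
$$\Pr(C_i\ge c_i\text{ for all }i)\le\prod_in^{-(c_i-\delta)}=n^{-\gamma}.\qquad∎$$

*Proof of Theorem 7.* We treat regular graphs and part (b) here. Paths and ladders are treated in Appendix A.1.

Let each seat point to one neighbor, as follows. In a component containing a cycle, orient that cycle and let all other seats point along shortest paths towards it. If $G$ is a tree, declare one edge special, let its ends point to each other, and let all other seats point towards it. Only a special edge can have its ends pointing to each other.

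A seat of degree $k$ is promised $Q(c_1),\dots,Q(c_k)$ for an optimal $(k,0.59)$-split, with $Q(c_1)$ on the edge along which it points. We use the same split for all seats of that degree.

Each seat contributes at most $0.6$ in total, and at most $0.3$ to an edge along which it does not point. Thus an ordinary edge costs at most $0.9$, and a special edge at most $1.2$. A subgraph with $h\ge3$ vertices costs at most $0.6h\le0.9(h-1)$. This proves (S).

We now check Lemma 5. All promises are at least $Q(\delta)$, which gives its first condition. For the other two, it suffices that each far pair has $r_{uv}r_{vu}=0$ or has both probabilities $O(n^{-0.59})$. Write $T_k=T_k(0.59)$. For a far pair,
$$r_{uv}=\Pr(S_{\deg v}>T_{\deg u}).$$
If the degrees are equal, Lemma 8 gives the required bound. This settles regular graphs. It remains to consider $k=\deg v<\deg u=l$ in part (b).

Suppose first that $\mu$ is binary. Let $c^*$ be the least positive multiple of $\delta$ with $Q(c^*)=1$. Put $j=\lfloor0.59/(c^*-\delta)\rfloor$, with $j=\infty$ if $c^*=\delta$ and $j=0$ if $c^*$ does not exist. Then $T_i=\min(i,j)$ for every $i$. If $j\ge k$, then $T_l\ge k$ and $r_{uv}=0$. Otherwise $T_k=T_l$, and Lemma 8 bounds both probabilities.

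Suppose instead that $\mu$ is fixed and its support has maximum $M\ne0$. Then $Q(\delta)\to M$, so $T_i\to iM$. For large $n$, we get $r_{uv}=0$ if $M>0$, and $r_{vu}=0$ if $M<0$.

Theorem 1(a) now applies. ∎

### 5.2 Correlated Preferences

We now let $p_a(b)$ and $p_b(a)$ be jointly Gaussian, with mean $0$, variance $1$ and a fixed correlation $\rho\in(-1,1)$. This interpolates between antisymmetric preferences and symmetric ones, the latter of which always admit a stable arrangement.

**Theorem 9.** *Let $G$ be a path, a ladder, or a vertex-transitive graph of fixed degree $d\ge1$. Let $s$ be the number of seats per component, and assume that $s$ is fixed or tends to infinity. Put*
$$\kappa=(1+\rho)\lim_{n\to\infty}\Big(1-\frac1s\Big).$$

*(a) If $\kappa>1/2$, then w.h.p. a stable arrangement exists.*

*(b) If $\kappa<1/2$, then w.h.p. the minimum number of blocking pairs is $n^{2-2\kappa+o(1)}$.*

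For a single table, the threshold is $\rho=-1/2$ regardless of the degree, and the exponent in (b) is $2|\rho|$.

*Proof.* We begin with (a) and the upper bound in (b) for vertex-transitive graphs. Paths and ladders are treated in Appendix A.2.

Fix $0<\kappa'<\kappa$, and let every promise equal $z=\sqrt{(2\kappa'/d)\log n}$. The density of $\nu$ on $[z,z+1]^2$ is at least $\exp(-z^2/(1+\rho)-O(z))$. Each edge therefore costs at most
$$\frac2d\cdot\frac{\kappa'}{1+\rho}+o(1).$$
Let $H$ be connected with $h\ge2$ vertices. If $h<s$, Fact C shows that $H$ has at most $d(h-1)/2$ edges. If $h=s$, it has at most $ds/2$. In both cases, $c(H)\le(\kappa'/\kappa+o(1))(h-1)$, so (S) holds.

Moreover, $\Pr(X>z)\le n^{-\kappa'/d}$, and far pairs satisfy $r_{uv}=\Pr(S_d>dz)\le n^{-\kappa'}$. If $\kappa>1/2$, choose $\kappa'>1/2$ and apply Lemma 5 and Theorem 1(a). If $\kappa<1/2$, Theorem 1(b) gives an arrangement with $O(n^{2-2\kappa'}\log n)$ blocking pairs, and we can take $\kappa'$ arbitrarily close to $\kappa$.

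We prove the lower bound for all the graphs in the statement, with $d=2$ for paths and $d=3$ for ladders. Fix $\kappa<\kappa'<1/2$ and a small $\eta>0$. Put $t=\sqrt{2d\kappa'\log n}$.

Consider an arrangement and a set of at least $(1-\eta)n$ agents. Their total utility is a centered Gaussian. Each edge inside the set contributes $2+2\rho$ to its variance, and each edge leaving the set contributes $1$. The variance is thus at most $dn(1+\rho+\eta)$. The probability that all these agents have utility above $t$ is at most
$$\exp\Big(-\frac{(1-\eta)^2n^2t^2}{2dn(1+\rho+\eta)}\Big)=n^{-n\kappa'(1-\eta)^2/(1+\rho+\eta)}.$$

Utilities depend only on which pairs of agents are adjacent. As the $n/s$ components are isomorphic, there are at most $n!/(n/s)!\le n^{n(1-1/s)}$ possibilities for this. There are also at most $2^n$ sets of agents. Since $\kappa'/(1+\rho)>\lim(1-1/s)$, the union bound tends to zero for small $\eta$.

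Hence, w.h.p., every arrangement has more than $\eta n$ agents with utility at most $t$. All but at most four of them sit on seats of degree $d$. Apply Lemma 6 to the set $U$ of lists with sum above $t$, for which $r=n^{-\kappa'-o(1)}$. Every arrangement then has at least $n^{2-2\kappa'-o(1)}$ blocking pairs. Taking $\kappa'$ arbitrarily close to $\kappa$ completes the proof. ∎

### 5.3 Ordinal Preferences

Finally, suppose that the host knows only how the guests rank each other. By analogy with necessary envy-freeness [5], call an arrangement *necessarily stable* if it is stable for every choice of values consistent with the rankings.

On a regular graph, this is exactly stability under the ordinal rule. Indeed, if the gained list does not beat the lost list under that rule, then no symmetric non-decreasing function of the neighbors' values increases. If it does, the gained list has more entries above some $t$. A strictly increasing rescaling close to the indicator of $(t,\infty)$ then creates additive envy.

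In particular, a necessarily stable arrangement is also stable when agents evaluate their neighbors by the minimum, by the maximum or lexicographically. Different agents may use different criteria.

**Theorem 10.** *Let the rankings be independent and uniformly random.*

*(a) On a cycle or a prism, w.h.p. a necessarily stable arrangement exists.*

*(b) On a $d$-regular graph with fixed $d\ge4$, w.h.p. none exists.*

The dividing line comes from the inequalities $1+\frac12+\frac13<2<1+\frac12+\frac13+\frac14$.

*Proof.* Generate the rankings from independent uniform values in $[0,1]$, and use the ordinal rule.

(a) View the cycle as one circular row, and the prism as two rows joined by rungs. Let $d\in\{2,3\}$ be the degree and put $c_j=0.51/j$ for $j\le d$. Promise each seat $1-n^{-c_1}$ to its right, $1-n^{-c_2}$ to its left and, on the prism, $1-n^{-c_3}$ across the rung. Each seat contributes $g=\sum_jc_j\le0.935$ to the cost.

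Let $H$ be connected with $h\ge2$ vertices. If $H$ contains all edges of a row, then $h\ge n/2$ and $c(H)\le gh\le0.95(h-1)$. Otherwise, each row that $H$ meets contains a seat of $H$ whose right edge is missing from $H$, and one whose left edge is missing. If $H$ meets two rows, this saves $2(c_1+c_2)\ge g$ relative to the bound $gh$. If it meets only one, it also contains no rungs, so again at least $g$ is saved. Thus
$$c(H)\le g(h-1),\tag{4}$$
and (S) holds.

For a far pair, envy requires at least $j$ samples above $1-n^{-c_j}$ for some $j$. Hence
$$r_{uv}\le\sum_{j\le d}\binom djn^{-jc_j}=O(n^{-0.51}).$$
The smallest promise is exceeded with probability at most $n^{-0.17}$. Lemma 5 and Theorem 1(a) apply.

(b) For $j\le4$, let $U_j$ consist of the lists whose $j$-th largest entry exceeds $1-n^{-0.49/j}$. Each $U_j$ has probability at least $n^{-0.49}$. An agent whose list lies outside $U_j$ is $U_j$-deprived.

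In a fixed arrangement, an agent's list lies in all four sets with probability at most $d^4n^{-0.49\cdot25/12}=O(n^{-1.02})$. These events are independent across agents. The probability that this happens for at least $0.99n$ agents in some arrangement is at most
$$n!\,2^n\big(O(n^{-1.02})\big)^{0.99n}=o(1).$$
Hence, w.h.p., every arrangement has at least $n/400$ $U_j$-deprived agents for some $j$. Lemma 6 supplies a blocking pair. ∎

## 6 Conclusions and Future Work

On paths, cycles and ladders, instability is the exception for every distribution of independent, identically distributed values. For Gaussian values on the same tables, it remains the exception for correlations above $-1/2$ and is the norm below. Our results concern typical instances, and we make no claim about the worst-case questions in [2].

The proofs give no efficient algorithm. It would be interesting to find one, and to understand how long the swap dynamics take on random instances. Theorem 7 does not cover arbitrary distributions on arbitrary irregular graphs, where seats of different degrees are harder to compare. We have also not treated the critical case $\kappa=1/2$ of Theorem 9, or tables of growing degree.

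## A Omitted Proofs

Let $d=2$ for the path and $d=3$ for the ladder. Seats of degree $d$ are *inner* seats. The remaining seats, of which there are at most four, have degree $d-1$ and are *end* seats.

### A.1 Proof Omitted From Section 5.1

We complete the proof of Theorem 7(a).

Every inner seat uses the same optimal $(d,0.8)$-split, with $Q(c_1)$ promised to the right, $Q(c_2)$ to the left and, on the ladder, $Q(c_3)$ across the rung. Every end seat uses an optimal $(d-1,1.05)$-split, with the smaller part on the rung if there is one. All edges at end seats are special. An inner seat contributes at most $0.81$ to the cost, and an end seat at most $1.06$.

To check (S), let $H$ be connected with $h\ge2$ vertices.

- If $H$ has no special edge, all its seats are inner. The argument for (4) gives $c(H)\le0.81(h-1)$.
- If $H$ has no inner seat, it is an end rung and costs at most $1.06$.
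- Otherwise, $H$ has a special edge, $j$ end seats and $k\ge1$ inner seats. We have $j\le2k$, since $j\ge3$ forces $H$ to run the length of the ladder. Therefore $c(H)\le1.06j+0.81k\le0.98h$.

We now check Lemma 5. All promises are at least $Q(\delta)$. Far pairs of inner seats have $r_{uv}=O(n^{-0.8})$ by Lemma 8. There are $O(1)$ pairs of end seats and $O(n)$ mixed pairs. It remains to prove $r_{uv}r_{vu}=O(n^{-1.05})$ when $u$ is inner, $v$ is an end seat, and they are far.

Write $T=T_d(0.8)$ and $T'=T_{d-1}(1.05)$, so that
$$r_{uv}=\Pr(S_{d-1}>T),\qquad r_{vu}=\Pr(S_d>T').$$
We apply Lemma 8 in three cases.

- If $T\ge T'$, then $r_{uv}=O(n^{-1.05})$.
- If $T_{d-1}(0.25)\le T<T'$, then $r_{uv}=O(n^{-0.25})$ and $r_{vu}=O(n^{-0.8})$.
- Suppose that $T<T_{d-1}(0.25)$. Appending the part $0.55+\delta$ to an optimal $(d-1,0.25)$-split shows that $T\ge T_{d-1}(0.25)+Q(0.55)$. Thus $Q(0.55)<0$, and so $\Pr(X>0)\le n^{-0.55}$. If $S_d>T'$, either all $d$ summands are positive, or deleting one of them leaves a sum above $T'$. Consequently,
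$$r_{vu}\le n^{-1.1}+d\Pr(S_{d-1}>T')=O(n^{-1.05}).$$

Lemma 5 and Theorem 1(a) complete the proof. ∎

### A.2 Proof Omitted From Section 5.2

We complete the proof of Theorem 9(a) and of the upper bound in Theorem 9(b). Here $\kappa=1+\rho$. As before, fix $0<\kappa'<\kappa$ and put $z=\sqrt{(2\kappa'/d)\log n}$.

On the path, let every promise equal $z$. A connected subgraph has $h-1$ edges, each of cost at most $\kappa'/\kappa+o(1)$, so (S) holds. For an inner seat $u$ far from an end seat $v$,
$$r_{uv}=\Pr(S_1>2z)\le n^{-2\kappa'}.$$

On the ladder, make the two end rungs special and promise $1.2z$ in both directions on them. Promise $z$ elsewhere. An ordinary edge costs at most $2\kappa'/(3\kappa)+o(1)$, and the corresponding bound for a special edge is $1.44$ times as large.

A connected subgraph within one row has $h-1$ edges. One that meets both rows has at most $h-2$ row edges and $h/2$ rungs, hence at most $3h/2-2$ edges. The special rungs add at most $0.88$ to the weighted edge count, so (S) holds. For an inner seat $u$ far from an end seat $v$,
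$$r_{uv}=\Pr(S_2>3z)\le n^{-3\kappa'/2},\qquad r_{vu}=\Pr(S_3>2.2z)\le n^{-\kappa'/2}.$$

On both tables, far pairs of inner seats have $r_{uv}\le n^{-\kappa'}$, and all far pairs containing an inner seat have $r_{uv}r_{vu}\le n^{-2\kappa'}$. Lemma 5 and Theorem 1 now give the conclusions exactly as for vertex-transitive graphs. ∎
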